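# The Limits of Universal and Donsker–Varadhan E-Processes for Composite Nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar (2025) gave two level-$\alpha$ tests whose expected stopping time is asymptotic to the lower bound $\log(1/\alpha)/\mathrm{KL}_{\inf}$. One uses a universal $e$-process on a finite alphabet, and the other a plug-in Donsker–Varadhan (DV) $e$-process under five assumptions. We find sharp limits for both constructions.

For a dominated null that is closed in total variation, and is convex or has an integrable envelope, universal inference obeys an all-or-nothing law. If the minimax log-loss regret of the null is $o(n)$, one universal $e$-process is first-order optimal against every absolutely continuous alternative. Otherwise there is an alternative against which the power of every universal $e$-process tends to zero with $\alpha$, even if the numerator knows that alternative. For Sobolev balls of bounded densities, the transition occurs at the Sobolev embedding exponent.

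For the DV test, three of the five assumptions can be deleted. Suppose that the function class represents $\mathrm{KL}_{\inf}\in(0,\infty)$ and obeys a uniform law of large numbers with nonincreasing failure probabilities $\eta_n\ge1/n$. This guarantees optimality if and only if $\sum_n\eta_n/n<\infty$. When the series diverges, the expected stopping time can be infinite for a simple null and test functions with uniformly bounded exponential moments.

## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. with unknown law $P$ on a measurable space $(\mathcal X,\mathcal B)$. For disjoint classes $\mathcal P_0$ and $\mathcal P_1$, we wish to test
$$H_0:P\in\mathcal P_0\qquad\text{versus}\qquad H_1:P\in\mathcal P_1 .$$
A level-$\alpha$ test is a stopping time $\tau_\alpha$ with $\mathbb P_Q(\tau_\alpha<\infty)\le\alpha$ for all $Q\in\mathcal P_0$. Its power at $P$ is $\mathbb P_P(\tau_\alpha<\infty)$.

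Shekhar (2025) showed that two explicit tests stop as early as possible, to first order, as $\alpha\downarrow0$. For finite alphabets, his Theorem 2.1 divides a universal code by the maximized null likelihood. For general alphabets, his Theorem 3.1 switches to a product of bets chosen by empirical risk minimization (ERM). Neither theorem says where its construction stops working. Is the switch forced, or would a better code make universal inference optimal in general? And which of the assumptions on the ERM test are needed? That paper leaves the second question for future work.

Section 1.1 fixes notation, and Section 1.2 reviews earlier work and summarizes our results. Section 2 treats universal $e$-processes, and Section 3 treats the DV $e$-process. Section 4 lists what remains open. The proofs are in the appendix.

### 1.1 Preliminaries

We write $A=\log(1/\alpha)$ for $\alpha\in(0,1)$, and
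$$\gamma^*\equiv\gamma^*(P,\mathcal P_0)=\inf_{Q\in\mathcal P_0}d_{\rm KL}(P\parallel Q).$$
Densities are denoted by lower-case letters, and $g^{\otimes n}(x^n)=\prod_{i\le n}g(x_i)$. The total variation (TV) distance is $\sup_B|P(B)-Q(B)|$.

**Fact 1** (Lower bound; see Agrawal, Ram and Ramdas, 2025). *Every level-$\alpha$ test satisfies $\mathbb E_P[\tau_\alpha]\ge A/\gamma^*$.*

**Definition 1** (First-order optimality). A family of level-$\alpha$ tests is *optimal at* $P$, where $\gamma^*>0$, if $\limsup_{\alpha\downarrow0}\mathbb E_P[\tau_\alpha]/A\le1/\gamma^*$. Here $1/\infty=0$.

### 1.2 Related Work and Overview of Our Results

The performance of the best test is now well understood at first order. Ram and Ramdas (2026a) construct power-one tests for all weakly compact nulls on Polish spaces, and Ram and Ramdas (2026b) identify the optimal growth rate for an arbitrary null. Agrawal, Ram and Ramdas (2025), Ramdas (2026) and Degenne and Serré (2026) obtain the corresponding stopping-time results. In particular, for a weakly compact null, one test attains $1/\gamma^*$ throughout any dominated alternative class. These general results use specially built processes, such as mixtures of block $e$-variables. They do not say when maximum likelihood or ERM attains the optimum.

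Universal inference is due to Wasserman, Ramdas and Balakrishnan (2020). It is dominated by the numeraire (Larsson, Ramdas and Ruf, 2025), and it loses a logarithmic term in exponential families (Hao and Grünwald, 2024). The preprint arXiv:2612.37368 quantifies the cost of a misfitted numerator and proposes a different statistic. The work closest to Section 2 is Dixit and Martin (2024). They derive the growth rate of a universal $e$-process from an assumption on its denominator, and observe that it can fall below $\gamma^*$ when maximum likelihood is inconsistent. We are not aware of a published necessary and sufficient condition for these tests.

Our condition involves the minimax regret of Shtarkov (1987). Boucheron, Garivier and Gassiat (2009) study this regret on countable alphabets. Feder and Polyanskiy (2021) compare it with regrets under i.i.d. data, and Takeuchi and Barron (2024) relate its finiteness to consistency of maximum likelihood.

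For the DV $e$-process over a general class, the benchmark is Theorem 3.1 of Shekhar (2025). The construction extends the GRAPA strategy of Waudby-Smith and Ramdas (2024). The link between consistency of ERM and one-sided uniform convergence is classical (Vapnik, 1998, Chapter 3), but convergence in probability does not control an expected stopping time.

**Overview of our results.** Theorem 2.1 and Corollary 2.2 give the all-or-nothing law for universal inference, for dominated TV-closed nulls that are convex or have an integrable envelope. The negative half holds for all numerators at once. Proposition 1 shows that, on countable alphabets, the finite-alphabet theorem extends exactly to alternatives of finite entropy, if the numerator may depend on the alternative. Proposition 2 shows that replacing the Hölder condition in Shekhar's example by a Sobolev condition can make every universal $e$-process powerless.

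Theorem 3.1 bounds the expected stopping time of the DV test at every level, using first moments only. Theorem 3.2 finds the exact threshold for the failure probability in the uniform law of large numbers.

## 2 Universal E-Processes on General Alphabets

In this section $(\mathcal X,\mathcal B)$ is a standard Borel space, and $\mathcal P_0$ is dominated by a $\sigma$-finite measure $\mu$. The maximized null likelihood is
$$L_n=\operatorname*{ess\,sup}_{Q\in\mathcal P_0}q^{\otimes n}.$$
There is a countable family $\{q_j\}\subset\mathcal P_0$ with $L_n=\sup_jq_j^{\otimes n}$ for all $n$, and we use this version. It is symmetric and satisfies $L_{n+k}(x,y)\le L_n(x)L_k(y)$.

Any pointwise version of the maximized likelihood is at least $L_n$ almost everywhere, so our negative results apply to it as well. The two agree for continuous densities on a separable metric space.

An observation in $\{L_1=0\}$ refutes the null immediately, so we restrict $\mu$ and assume $L_1>0$ almost everywhere. The alternative class is $\mathcal P_1=\{P\ll\mu\}\setminus\mathcal P_0$, which we assume is nonempty.

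**Definition 2** (Universal $e$-process). A *numerator* is a sequence of nonnegative measurable functions $\rho_n$ on $\mathcal X^n$, with $\rho_0=1$ and $\int\rho_n(x^{n-1},x)\,\mu(dx)\le\rho_{n-1}(x^{n-1})$. The associated $e$-process is $\rho_n/L_n$, and the test is
$$\tau_\alpha=\inf\{n\ge1:\alpha\rho_n(X^n)\ge L_n(X^n)\}.$$

This covers Bayes mixtures and predictable plug-in estimates. For every $P\ll\mu$, the process $M_n=\rho_n/p^{\otimes n}$ is a nonnegative $P$-supermartingale with $M_0=1$. Hence every stopping time $\tau$ satisfies
$$\mathbb E_P[M_\tau\mathbf 1_{\tau<\infty}]\le1. \tag{1}$$
Taking $P\in\mathcal P_0$ shows that $\tau_\alpha$ has level $\alpha$.

The Shtarkov integral and its exponent are
$$\mathrm{Sh}_n=\int L_n\,d\mu^{\otimes n},\qquad s=\lim_{n\to\infty}\frac1n\log\mathrm{Sh}_n\in[0,\infty].$$
The sequence $\mathrm{Sh}_n$ is nondecreasing and submultiplicative. So the limit exists, and $s<\infty$ exactly when the envelope $L_1$ is integrable. The number $\log\mathrm{Sh}_n$ is the minimax log-loss regret against $\mathcal P_0$ on arbitrary sequences of length $n$.

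**Theorem 2.1.** *Suppose that the dominated null $\mathcal P_0$ is closed in total variation.*

*(a) If $s=0$, there is one numerator whose tests are optimal at every $P\in\mathcal P_1$.*

*(b) If $0<s<\infty$, then for every $\varepsilon\in(0,1)$ there is a $P\in\mathcal P_1$ such that*
$$\mathbb P_P(\tau_\alpha<\infty)\le\alpha^{1-\varepsilon}\quad\text{for every numerator and every }\alpha\in(0,1).$$
*If $\mathcal P_0$ is also convex, $P$ can be chosen with a bounded likelihood ratio to a null distribution, so that $0<\gamma^*<\infty$.*

*(c) If $s=\infty$ and $\mathcal P_0$ is convex, then for all $P$ in a TV-dense subset of $\mathcal P_1$,*
$$\lim_{\alpha\downarrow0}\ \sup_{\text{numerators}}\mathbb P_P(\tau_\alpha<\infty)=0.$$

The proof is in Appendix B. For a fixed numerator, $\tau_\alpha$ is monotone in $\alpha$, so optimality implies power one at every level. This gives the following consequence.

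**Corollary 2.2.** *Suppose that $\mathcal P_0$ is dominated and TV-closed, and is convex or has an integrable envelope. The following are equivalent.*

1. *Some universal $e$-process has power one at every level and every $P\in\mathcal P_1$.*
2. *Some universal $e$-process is optimal at every $P\in\mathcal P_1$.*
3. *$\log\mathrm{Sh}_n=o(n)$.*

**Remark 1.** The data are i.i.d., yet the criterion concerns arbitrary sequences. The reason is Lemma 1 in Appendix F. When $s<\infty$, it produces a probability density $p$ with $L_n\ge e^{sn}p^{\otimes n}$ almost everywhere, for all $n$. Thus an i.i.d. source already forces the worst-case regret rate. Shekhar (2025) stresses that the DV test needs no pathwise learnability. Under the hypotheses of Corollary 2.2, universal inference does need it.

**Remark 2.** In (b) and (c), the numerator may depend on $P$ and $\alpha$. Conditioning on the training sample shows that the bound in (b) also holds for the split likelihood ratio test, at every sample size.

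**Remark 3.** Convexity cannot be dropped from (c). The null consisting of all point masses on $\mathbb N$ has $s=\infty$, but the test stops by the time two distinct symbols have appeared. We also do not claim that the alternatives in (c) have finite $\gamma^*$. The next result gives failures on a countable alphabet with $\gamma^*$ finite.

### 2.1 Countable Alphabets

Here we fix the alternative and let the null vary. Let $H$ denote Shannon entropy.

**Proposition 1.** *Let $P$ be a distribution on $\mathbb N$.*

*(a) If $H(P)<\infty$, the numerator $p^{\otimes n}$ is optimal at $P$ for every compact null with $0<\gamma^*<\infty$.*

*(b) If $H(P)=\infty$, there is a compact convex null with $0<\gamma^*\le\log2$ such that $\mathbb E_P[\tau_\alpha]=\infty$ for every numerator and every $\alpha$.*

### 2.2 A Nonparametric Example

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\mu$ be Lebesgue measure. Fix $0<c_0<1<C_0$, $\Lambda>0$ and $1<a<\infty$, and define
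$$\mathcal P_0=\Big\{q\in W^{1,a}:\ \textstyle\int q\,d\mu=1,\ \ c_0\le q\le C_0,\ \ \|\nabla q\|_{a}\le\Lambda\Big\}.$$
This null is convex, and it is TV-compact by Rellich's theorem. So for every $a$, some test is optimal throughout $\mathcal P_1$ (Ramdas, 2026).

**Proposition 2.** *If $a>d$, one universal $e$-process is optimal at every $P\in\mathcal P_1$. If $a\le d$, every universal $e$-process has power at most $\alpha$ against every alternative with $p\le C_0$.*

The alternatives in the second statement include smooth, rapidly oscillating densities bounded away from zero. The proof of the first statement also covers the Hölder nulls of Shekhar (2025), for which universal inference is therefore already optimal. Both propositions are proved in Appendix C.

## 3 The DV E-Process

Now the alphabet and the null are arbitrary. Let $\mathcal F$ be a class of measurable real functions for which
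$$\psi_0(f)=\sup_{Q\in\mathcal P_0}\log\mathbb E_Q[e^{f(X)}]<\infty .$$

**Definition 3** (DV $e$-process; Shekhar, 2025). Fix $f_1\in\mathcal F$, set $W_0=1$, and for $n\ge1$ let
$$W_n=W_{n-1}\,e^{f_n(X_n)-\psi_0(f_n)},\qquad f_{n+1}\in\operatorname*{argmax}_{f\in\mathcal F}\ \frac1n\sum_{i=1}^nf(X_i)-\psi_0(f).$$
The test is $\tau_\alpha=\inf\{n\ge1:W_n\ge1/\alpha\}$.

The process is a supermartingale under every null distribution, so the test has level $\alpha$. As in the original definition, we take it that the maximizers exist, and that they and the suprema over $\mathcal F$ are measurable. We consider alternatives $P$ under which each $f\in\mathcal F$ is integrable, and write
$$Pf=\mathbb E_P[f(X)],\qquad \widehat P_nf=\frac1n\sum_{i\le n}f(X_i),\qquad\gamma_{\mathcal F}=\sup_{f\in\mathcal F}\{Pf-\psi_0(f)\}.$$

Shekhar proves optimality for convex $\mathcal F$ under the following conditions, with $\eta_n=n^{-2-\delta/3}$ for some $\delta>0$.

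- **(A1)** $\mathcal P_0$ is convex and weakly compact.
- **(A2)** $\gamma_{\mathcal F}=\gamma^*>0$.
- **(A3)** $\sup_{f}\mathbb E_P|f(X)|^{4+\delta}<\infty$.
- **(A4)** $\sup_f|\psi_0(f)|<\infty$.
- **(A5)$_\eta$** For some $r_n\to0$ and all $n$, $\ \mathbb P_P\big(\sup_f|\widehat P_nf-Pf|>r_n\big)\le\eta_n$.

Our bound involves only expected one-sided deviations. Define
$$G(x)=\sup_{f\in\mathcal F}\{f(x)-Pf\},\qquad\beta_n=\mathbb E_P\Big[\sup_{f\in\mathcal F}\,(\widehat P_nf-Pf)\Big].$$
Note that $0\le\beta_n\le\beta_1=\mathbb E_P[G(X)]$.

**Theorem 3.1.** *Suppose that $0<\gamma_{\mathcal F}<\infty$ and $\beta_1<\infty$. Let $R_0=\gamma_{\mathcal F}-Pf_1+\psi_0(f_1)$. For every $\alpha\in(0,1)$, integer $k\ge1$ and $b\ge0$ for which the denominator is positive,*
$$\mathbb E_P[\tau_\alpha]\le\frac{\log(1/\alpha)+\gamma_{\mathcal F}+R_0+b+2\sum_{j=1}^{k-1}\beta_j}{\gamma_{\mathcal F}-\beta_k-\mathbb E_P[(G(X)-b)^+]}. \tag{2}$$
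*In particular, if also $\beta_n\to0$ and (A2) holds, the DV tests are optimal at $P$.*

The proof is in Appendix D. The next theorem shows exactly how far (A5)$_\eta$ can be relaxed.

**Theorem 3.2.** *Let $(\eta_n)$ be nonincreasing, with $1/n\le\eta_n\le1$.*

*(a) Suppose that $\sum_n\eta_n/n<\infty$. For any null and any class $\mathcal F$, the DV tests are optimal at every $P$ that satisfies (A2), (A5)$_\eta$ and $\gamma^*<\infty$.*

*(b) Suppose that $\sum_n\eta_n/n=\infty$. There are a countable alphabet, a simple null, an alternative $P$ and a convex class $\mathcal F$ that satisfy (A1)–(A4), (A5)$_\eta$ and $\sup_f\mathbb E_P[e^{|f(X)|}]\le4$, for which*
$$\mathbb E_P[\tau_\alpha]=\infty\qquad\text{for every }\alpha\in(0,1).$$
*This holds for every choice of $f_1$ and of the maximizers.*

The proof is in Appendix E.

**Remark 4.** Part (a) contains Theorem 3.1 of Shekhar (2025), since $n^{-2-\delta/3}\le1/n$ and his assumptions force $\gamma^*<\infty$. It uses none of (A1), (A3) and (A4). Failure probabilities of order $(\log n)^{-1-\delta}$ suffice, while order $1/\log n$ does not. The series is the one in Spitzer's (1956) criterion for the law of large numbers.

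**Remark 5.** In the example of part (b), a rare first observation makes a useless bet look best for a long time, and that time has infinite mean. The relevant moment is the first moment of the envelope $G$. Uniform exponential moments of the individual functions do not replace it.

## 4 Conclusion

The two constructions have different limits. For the nulls of Corollary 2.2, universal inference is optimal against all absolutely continuous alternatives exactly when the null has sublinear worst-case regret. Beyond that class it loses power one. The DV test needs no condition on the null beyond the representation (A2), and the required strength of its uniform law is decided by $\sum_n\eta_n/n$.

Two questions remain open. We have no criterion for universal inference when the null is nonconvex and its envelope is not integrable. Also, Theorem 3.2 is sharp among the conditions (A5)$_\eta$, but it does not characterize the individual triples $(\mathcal P_0,\mathcal F,P)$ for which ERM is optimal.

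## Appendix A. Additional Background

**Fact 2** (Donsker–Varadhan). *For probability measures $P$ and $\nu$, $d_{\rm KL}(P\parallel\nu)=\sup_f\{Pf-\log\int e^fd\nu\}$, where $f$ ranges over bounded measurable functions.*

**Fact 3** (Kolmogorov and de Finetti). *Let $\mathcal X$ be standard Borel, and let $m_k$ be symmetric probability measures on $\mathcal X^k$ that are consistent under marginalization. Then there is a probability measure $\pi$ on the laws on $\mathcal X$ such that $m_k=\int R^{\otimes k}\,\pi(dR)$ for all $k$.*

**Fact 4** (Lévy; Ledoux and Talagrand, 1991, Proposition 2.3). *For independent symmetric random vectors $Y_i$ and a measurable seminorm, possibly infinite, $\mathbb P(\max_{i\le n}\|Y_i\|>t)\le2\,\mathbb P(\|\sum_{i\le n}Y_i\|>t)$.*

## Appendix B. Proof of Theorem 2.1

When $s<\infty$, let $\lambda$ be the finite measure with density $L_1$. It is equivalent to $\mu$. Also put $h_n=L_n/L_1^{\otimes n}\in[0,1]$.

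### B.1 The case $s=0$

We will use the following observation. If $g\ge0$ and $g^{\otimes n}\le L_n$ almost everywhere for all $n$, then $(\int g\,d\mu)^n\le\mathrm{Sh}_n$, and hence $\int g\,d\mu\le1$.

**Step 1: the null is TV-compact.** Take a sequence of null densities, and write its terms as $y_jL_1$ with $0\le y_j\le1$. Along a subsequence, $y_j\to y$ and $y_j^2\to w$ weakly in $L^2(\lambda)$. Then $(y_j-y)^2\to w-y^2$ weakly, so $w\ge y^2$.

Tensor powers also converge weakly, and $(y_j^2)^{\otimes n}\le h_n^2$. Therefore $w^{\otimes n}\le h_n^2$, and the observation applies to $g=L_1\sqrt w$. It gives
$$1\ge\int\sqrt w\,d\lambda\ge\int y\,d\lambda=1.$$
Thus $w=y^2$, and $y_j\to y$ strongly in $L^2(\lambda)$. The densities converge in $L^1(\mu)$, and their limit belongs to the closed set $\mathcal P_0$.

**Step 2: a small part of the null overfits little.** Let $\mathcal Q\subset\mathcal P_0$ have TV diameter at most $\delta$, and let $L_n^{\mathcal Q}$ be its maximized likelihood. Suppose that $g\ge0$ and $g^{\otimes n}\le L_n^{\mathcal Q}$ almost everywhere for all $n$. We claim that
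$$\int(g-q)^+d\mu\le\delta\qquad\text{for every }q\in\mathcal Q. \tag{3}$$
Put $B=\{g>q\}$ and $b=(Q(B^c)-\delta)^+$. Every member of $\mathcal Q$ gives mass at least $b$ to $B^c$. So for almost every $x\in B^k$,
$$\int_{(B^c)^{n-k}}L_n(x,y)\,\mu^{\otimes(n-k)}(dy)\ge b^{n-k}L_k^{\mathcal Q}(x)\ge b^{n-k}g^{\otimes k}(x).$$
Integrate over $x$, and sum over the possible sets of coordinates lying in $B$. This gives $\mathrm{Sh}_n\ge(\int_Bg\,d\mu+b)^n$. Since $s=0$, we get $\int_Bg\,d\mu+Q(B^c)-\delta\le1$, which is (3).

**Step 3: the denominator.** Fix $P\ll\mu$. We show that
$$\liminf_{k\to\infty}\frac1k\mathbb E_P[-\log h_k]\ge\inf_{q\in\mathcal P_0}\mathbb E_P\Big[\log\frac{L_1}q\Big]. \tag{4}$$
Let $\varepsilon\in(0,1)$. Since $P\ll\lambda$, there is a $\delta>0$ such that $Pu\le\varepsilon^2$ whenever $0\le u\le1$ and $\int u\,d\lambda\le\delta$. By Step 1, $\mathcal P_0$ is a finite union of nonempty sets $\mathcal Q_i$ of diameter at most $\delta$. Pick $q^{(i)}\in\mathcal Q_i$, and define
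$$\tilde q_i=q^{(i)}+\varepsilon L_1,\qquad\ell^{(i)}_k=L_k^{\mathcal Q_i}/\tilde q_i^{\otimes k}.$$

Since $\ell_1^{(i)}\le1/\varepsilon$, Lemma 1 applies with base measure $P$. It gives $v\ge0$ with $v^{\otimes k}\le\ell_k^{(i)}$ almost surely and $Pv=\lim_k(\mathbb E_P\ell_k^{(i)})^{1/k}$. The function $g=v\tilde q_i\mathbf 1_{p>0}$ meets the hypothesis of Step 2, and $g\le L_1$. By (3) and the choice of $\delta$,
$$Pv\le1+\frac1\varepsilon\,\mathbb E_P\Big[\frac{(g-q^{(i)})^+}{L_1}\Big]\le1+\varepsilon .$$
Jensen's inequality now gives $\mathbb E_P[\log\sum_i\ell_k^{(i)}]\le k\log(1+\varepsilon)+o(k)$. Since $L_k=\max_iL_k^{\mathcal Q_i}$, we also have
$$-\log h_k\ge\min_i\sum_{l=1}^k\log\frac{L_1}{\tilde q_i}(X_l)-\log\sum_i\ell_k^{(i)} .$$
The finitely many functions $\log(L_1/\tilde q_i)$ are bounded. By the law of large numbers, the left side of (4) is therefore at least
$$\inf_{q\in\mathcal P_0}\mathbb E_P\Big[\log\frac{L_1}{q+\varepsilon L_1}\Big]-\log(1+\varepsilon).$$
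Let $\varepsilon\downarrow0$, and choose densities that attain this infimum to within $\varepsilon$. By Step 1, a subsequence converges almost everywhere to a null density. The integrands are at least $-\log2$, so Fatou's lemma proves (4).

**Step 4: the numerator.** Fix a countable algebra generating $\mathcal B$, and enumerate its rational-valued simple functions as $u_1,u_2,\dots$. Define
$$\phi_j=\frac{e^{u_j}L_1}{\int e^{u_j}d\lambda},\qquad\rho_n=\sum_{j\ge1}2^{-j}\phi_j^{\otimes n}.$$
This numerator does not depend on $P$. Every bounded measurable function is an $L^1(P+\lambda)$ limit of a uniformly bounded sequence of the $u_j$. So Fact 2, applied to $\lambda/\mathrm{Sh}_1$, gives
$$\sup_j\mathbb E_P\Big[\log\frac{\phi_j}{L_1}\Big]=\mathbb E_P\Big[\log\frac p{L_1}\Big]\in(-\infty,\infty]. \tag{5}$$

The right sides of (4) and (5) add up to $\gamma^*$. For $P\in\mathcal P_1$, closedness and Pinsker's inequality give $\gamma^*>0$. Given $0<\gamma<\gamma^*$, we can thus choose $j$ and $k$ such that $Y=\log(\phi_j^{\otimes k}/L_k)$ has mean at least $k\gamma$. This variable is bounded below.

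Let $Y_1,Y_2,\dots$ be its values on consecutive blocks of length $k$. By submultiplicativity, $\tau_\alpha\le mk$ as soon as $Y_1+\dots+Y_m\ge A+j\log2$. Lemma 2 gives $\limsup_{\alpha\downarrow0}\mathbb E_P[\tau_\alpha]/A\le1/\gamma$. Let $\gamma\uparrow\gamma^*$. ∎

### B.2 The case $0<s<\infty$

Lemma 1 gives $g\ge0$ with $\int g\,d\mu=e^s>1$ and $g^{\otimes n}\le L_n$ almost everywhere for all $n$. Let $\bar q=\sum_j2^{-j}q_j$, which is positive almost everywhere. Choose $K$ so large that
$$S=\{L_1\le K\min(g,\bar q)\}\quad\text{satisfies}\quad z:=\int_Sg\,d\mu>1.$$

The set $S$ has subsets of arbitrarily small positive $\lambda$-measure. Otherwise it is, up to a null set, a union of finitely many atoms, say $m$. Each $q_j^{\otimes n}$ is then constant on each type class of $S^n$, so $L_n$ has integral at most one over each class. This gives $z^n\le\int_{S^n}L_n\le(n+1)^m$, which is false for large $n$.

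For such a subset $B\subset S$, define the probability density
$$p=2L_1\mathbf 1_B+c\,g\,\mathbf 1_{S\setminus B},$$
where $c$ is the normalizing constant. As $\lambda(B)\to0$, we have $c\to1/z<1$. Put $\kappa=(1-\varepsilon)/\varepsilon$. For small enough $\lambda(B)>0$, we have $0<c<1$ and
$$\mathbb E_P[(p/g)^\kappa]\le2\lambda(B)(2K)^\kappa+c^\kappa\le1.$$
Hence $N_n=\prod_{i\le n}(p/g)^\kappa(X_i)$ is a nonnegative $P$-supermartingale.

On $\{\tau_\alpha=n\}$ we have $\alpha\rho_n\ge L_n\ge g^{\otimes n}$. Dividing by $g^{\otimes n}$ and raising to the power $1-\varepsilon$ gives $1\le\alpha^{1-\varepsilon}M_n^{1-\varepsilon}N_n^\varepsilon$. By Hölder's inequality, (1), and the same bound for $N$,
$$\mathbb P_P(\tau_\alpha<\infty)\le\alpha^{1-\varepsilon}\,\mathbb E_P[M_{\tau_\alpha}\mathbf 1_{\tau_\alpha<\infty}]^{1-\varepsilon}\,\mathbb E_P[N_{\tau_\alpha}\mathbf 1_{\tau_\alpha<\infty}]^{\varepsilon}\le\alpha^{1-\varepsilon}.$$
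Finally, $P\notin\mathcal P_0$ because $p>L_1$ on $B$. If the closed set $\mathcal P_0$ is convex, then $\bar q\in\mathcal P_0$, and $p\le2K\bar q$. ∎

### B.3 The case $s=\infty$

By convexity, the average of any $q_{j_1},\dots,q_{j_n}$ is a null density. Its likelihood at $x^n$ is at least $n^{-n}\prod_iq_{j_i}(x_i)$. Taking the supremum over the indices gives
$$L_n\ge n^{-n}L_1^{\otimes n}\quad\text{almost everywhere.} \tag{6}$$

Since $\int L_1d\mu=\infty$ and $\mu$ is $\sigma$-finite, there are probability densities $\phi_j\le e^{-b_j}L_1$, where $b_j=16^{j+1}$. Take any density $p_1$ with $p_1\le KL_1$ for some $K\ge1$, and any $\varepsilon\in(0,1)$. Put
$$p=(1-\varepsilon)p_1+\varepsilon\sum_{j\ge1}2^{-j}\phi_j\le KL_1 .$$
Densities of this form are TV-dense among all densities, and $\mathcal P_1$ is relatively open. It therefore suffices to prove the limit in (c) for such $p$.

Let $E_j=\{p/L_1\le2e^{-b_j}\}$. Since $\int\phi_j\,(p/L_1)\,d\mu\le e^{-b_j}$, Markov's inequality gives $\int_{E_j}\phi_j\,d\mu\ge1/2$. So $P(E_j)\ge\varepsilon2^{-j-1}$, and the first $4^j$ observations miss $E_j$ with probability at most $\exp(-\varepsilon2^{j-1})$.

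By Borel–Cantelli, they hit $E_j$ for all large $j$, almost surely. For such $j$ and $4^j\le n<4^{j+1}$, we have $b_j\ge n^2$, and (6) gives
$$p^{\otimes n}/L_n\le2(nK)^ne^{-n^2}.$$
Hence $V=\sup_np^{\otimes n}/L_n$ is almost surely finite. It does not depend on the numerator.

On $\{\tau_\alpha<\infty\}$ we have $\alpha M_{\tau_\alpha}V\ge1$. By (1),
$$\mathbb P_P(\tau_\alpha<\infty)\le\mathbb P_P(V>\alpha^{-1/2})+\alpha^{1/2},$$
and the right side tends to zero. ∎

## Appendix C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (a) Let $\hat p_k$ be the empirical mass function, and put $Y=\log(p^{\otimes k}/L_k)$. Then
$$\frac Yk=\gamma^*(\hat p_k,\mathcal P_0)+H(\hat p_k)+\frac1k\sum_{i\le k}\log p(X_i).$$
The last term is integrable, with mean $-H(P)$. The first two are nonnegative and lower semicontinuous in $\hat p_k$, the first because $\mathcal P_0$ is compact. Since $\hat p_k\to p$ almost surely, Fatou's lemma gives $\liminf_k\mathbb E_P[Y]/k\ge\gamma^*$. Apply Lemma 2 to consecutive blocks, as in Step 4 above.

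(b) Choose a mass function $\bar q\ne p$ with $\bar q\ge p/2$. Choose $c\in(0,1/2)$ smaller than their TV distance. For $x\in\mathbb N$, put
$$q_x=\big(1-c\sqrt{p(x)}\big)\,\bar q+c\sqrt{p(x)}\,\delta_x .$$
Since $q_x\to\bar q$ as $x\to\infty$, the closed convex hull $\mathcal P_0$ of these distributions is compact and contains $\bar q$. It lies within distance $c$ of $\bar q$, so $0<\gamma^*\le\log2$.

Evaluating the likelihood at $q_{X_1}$ gives $L_n\ge c\,4^{-n}p(X_1)^{-1/2}p^{\otimes n}$. So on $\{\tau_\alpha<\infty\}$,
$$\tau_\alpha\log4\ge\tfrac12\log\frac1{p(X_1)}+\log c-\log^+M_{\tau_\alpha}.$$
If $\tau_\alpha=\infty$ with positive probability, we are done. Otherwise $\log^+M_{\tau_\alpha}$ has mean at most one by (1), while the first term on the right has infinite mean. ∎

**Proof of Proposition 2.** Let $a>d$. By Morrey's inequality and the Arzelà–Ascoli theorem, for each $\delta>0$ the null has a finite $\delta$-net in the supremum norm. If its size is $N_\delta$, then $\mathrm{Sh}_n\le N_\delta(1+\delta)^n$. Hence $s=0$, and Theorem 2.1(a) applies.

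Let $a\le d$. For $0<r<1$, define
$$\varphi(x)=\min\Big\{1,\frac{\log^+(r/|x|)}{\log(1/r)}\Big\}.$$
This function equals one for $|x|\le r^2$ and vanishes for $|x|\ge r$. Moreover, $\int|\nabla\varphi|^d$ is a constant times $(\log(1/r))^{1-d}$, which tends to zero with $r$.

Fix $z_1,\dots,z_n\in\mathcal X$, and put $q=b+(C_0-b)\max_i\varphi(\cdot-z_i)$, with $b$ chosen so that $\int q\,d\mu=1$. As $r\to0$, we have $b\to1$ and $\|\nabla q\|_a\le\|\nabla q\|_d\to0$. So $q\in\mathcal P_0$ for small $r$, and $q=C_0$ near every $z_i$.

Thus $L_n=C_0^n$ almost everywhere in a neighborhood of each point of $\mathcal X^n$, and hence almost everywhere. If $p\le C_0$, then $L_n\ge p^{\otimes n}$. Rejection then requires $M_n\ge1/\alpha$, which has probability at most $\alpha$ by (1). ∎

## Appendix D. Proof of Theorem 3.1

The argument applies the "be the leader" comparison (Kalai and Vempala, 2005) over sliding windows. Write $\gamma=\gamma_{\mathcal F}$, and take all expectations under $P$. Define
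$$S_n(f)=\sum_{l\le n}\big(f(X_l)-\psi_0(f)-\gamma\big),\qquad V_n=\max_fS_n(f)=S_n(f_{n+1}),$$
$$R_n=\gamma-Pf_{n+1}+\psi_0(f_{n+1})\ge0,\qquad D_{i,n}=\sup_f\sum_{l=i+1}^n\big(f(X_l)-Pf\big).$$
Thus $V_0=0$ and $\mathbb E[D_{i,n}]=(n-i)\beta_{n-i}$. Splitting $S_n(f_{n+1})$ at time $i$ gives
$$(n-i)R_n\le V_i-V_n+D_{i,n},\qquad0\le i<n. \tag{7}$$

We have $S_n(f)\le V_n\le D_{0,n}$ for every $f$. So $V_n$ is integrable, and by (7) so is $R_n$. For any bounded stopping time $\sigma$, Wald's identity gives
$$\mathbb E[V_\sigma]\ge\sup_f\,\big(Pf-\psi_0(f)-\gamma\big)\,\mathbb E[\sigma]=0. \tag{8}$$
Consequently $\mathbb E[V_n]\le n\beta_n$ and, by (7) with $i=0$, $\mathbb E[R_n]\le\beta_n$ for $n\ge1$.

**The total shortfall.** Let $T=\min(\tau_\alpha,N)$. Sum (7) with $n=i+k$ over $i=0,\dots,T-1$. The $V$ terms telescope, giving
$$k\sum_{i=0}^{T-1}R_{i+k}\le\sum_{j=0}^{k-1}(V_j-V_{T+j})+\sum_{i\ge0}\mathbf 1_{T>i}\,D_{i,i+k}.$$
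The event $\{T>i\}$ is independent of $D_{i,i+k}$, so the last sum has mean $k\beta_k\mathbb E[T]$. Also $\mathbb E[V_{T+j}]\ge0$ by (8). Since every $R_n$ is nonnegative,
$$\mathbb E\Big[\sum_{n=0}^{T-1}R_n\Big]\le\mathbb E\Big[\sum_{n=0}^{k-1}R_n+\sum_{i=0}^{T-1}R_{i+k}\Big]\le R_0+2\sum_{j=1}^{k-1}\beta_j+\beta_k\,\mathbb E[T]. \tag{9}$$

**Optional stopping.** The variable $f_n(X_n)-Pf_n$ has conditional mean zero given the past. It is at most $G(X_n)$, so it is integrable. Therefore
$$\mathbb E[\log W_T]=\gamma\,\mathbb E[T]-\mathbb E\Big[\sum_{n=0}^{T-1}R_n\Big]. \tag{10}$$
On the other hand, $\log W_{T-1}<A$, and the last increment is at most
$$\gamma+G(X_T)\le\gamma+b+\sum_{n\le T}(G(X_n)-b)^+ .$$
By Wald's identity,
$$\mathbb E[\log W_T]\le A+\gamma+b+\mathbb E[T]\,\mathbb E[(G(X)-b)^+]. \tag{11}$$
Combine (9)–(11) and let $N\to\infty$ to obtain (2). For the last assertion, divide by $A$, let $\alpha\downarrow0$, and then let $k,b\to\infty$. ∎

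## Appendix E. Proof of Theorem 3.2

Write $\Delta_n=\sup_f|\widehat P_nf-Pf|$.

### E.1 A convergent series

Monotonicity and convergence of the series imply $\eta_n\to0$. Let $(X_i')$ be an independent copy of the data. Consider $Y_i=(f(X_i)-f(X_i'))_{f\in\mathcal F}$ with the supremum norm. Once $r_n\le1/2$, Fact 4 gives
$$\mathbb P\Big(\max_{i\le n}\|Y_i\|>n\Big)\le4\,\mathbb P(\Delta_n>1/2)\le4\eta_n .$$
By independence, $n\,\mathbb P(\|Y_1\|>n)\le-\log(1-4\eta_n)\le8\eta_n$ for large $n$. Hence $\sum_n\mathbb P(\|Y_1\|>n)<\infty$, and $\mathbb E\|Y_1\|<\infty$.

By Jensen's inequality, $\bar G=\sup_f|f-Pf|$ is integrable. Since $\Delta_n\le\widehat P_n\bar G$, the sequence $(\Delta_n)$ is uniformly integrable. It tends to zero in probability, so $\beta_n\le\mathbb E[\Delta_n]\to0$. Theorem 3.1 applies. ∎

### E.2 A divergent series

**The distributions.** By Cauchy condensation, $\sum_j\eta_{2^{j+m}}=\infty$ for each fixed $m$. We can therefore choose integers $m_j\ge1$ that increase to infinity so slowly that
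$$w_j=4^{-m_j}\,\eta_{2^{j+m_j}}\quad\text{satisfies}\quad\sum_{j\ge1}w_j=\infty .$$

We build a distribution $\pi$ on a countable set $\mathcal Z$, together with a function $v$ on $\mathcal Z$. For each $j\ge1$, take finitely many symbols with $v(z)=2^j$, and divide the mass $w_j2^{-j}$ equally among them. Use enough symbols that
$$\pi(z)\le e^{-2v(z)}. \tag{12}$$
Put the remaining mass on a symbol $z_0$ with $v(z_0)=0$. Then $\mathbb E_\pi[v]=\sum_jw_j=\infty$.

Observations are pairs $X=(U,Z)\in\{0,1\}\times\mathcal Z$. Let
$$\mathcal P_0=\{Q\},\qquad Q=\mathrm{Ber}(1/2)\otimes\pi,\qquad P=\mathrm{Ber}(3/4)\otimes\pi .$$
The log-likelihood ratio $f^*$ depends only on $u$, and $|f^*|\le\log2$.

**The function class.** For finitely supported $t=(t_z)\ge0$ with $|t|=\sum_zt_z\le1$, put
$$f_t(u,z)=(1-|t|)f^*(u)+t_z\,v(z).$$
These functions form a convex class $\mathcal F$, and
$$\psi_0(f_t)=\log\mathbb E_Q\big[e^{(1-|t|)f^*}\big]+\log\sum_z\pi(z)e^{t_zv(z)}. \tag{13}$$
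Moving weight from unobserved symbols to $z_0$ cannot decrease the ERM objective. The optimization thus reduces to a finite-dimensional simplex, and maximizers exist.

Condition (A1) is immediate, and (A2) holds because $f^*\in\mathcal F$. The inequality $e^{t_zv}\le1+t_ze^v$ and (12) show that the sum in (13) lies in $[1,2]$. Hence $\mathbb E_P[e^{|f_t|}]\le4$ and $|\psi_0(f_t)|\le\log4$, which give (A3) and (A4).

**Verification of (A5)$_\eta$.** Let $\hat\pi_n$ be the empirical law of the $Z_i$. Then
$$\Delta_n\le|\widehat P_nf^*-Pf^*|+\sup_zv(z)\,|\hat\pi_n(z)-\pi(z)|<\infty .$$
Fix $\varepsilon=2^{-m}$. Choose $K$ such that $ve^{-2v}\le\varepsilon$ and $ev/(2\varepsilon)\le e^{v/2}$ for all $v>K$. In particular, $v(z)\pi(z)\le\varepsilon$ whenever $v(z)>K$. We treat three ranges of symbols, for large $n$.

- *Symbols with $v(z)\le K$.* There are finitely many. By Hoeffding's inequality, their terms and the $f^*$ term are all at most $\varepsilon$, except with probability exponentially small in $n$.

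- *Symbols with $K<v(z)\le\varepsilon n$.* Fix a value $v$ in this range, and put $l=\lceil2\varepsilon n/v\rceil\ge2$. By (12), some symbol of value $v$ appears at least $l$ times with probability at most
$$\binom nl e^{-2v(l-1)}\le\Big(\frac{ev}{2\varepsilon}\Big)^le^{-vl}\le e^{-vl/2}\le e^{-\varepsilon n}.$$
There are at most $n$ such values. Outside an event of probability at most $ne^{-\varepsilon n}$, all these symbols therefore have $v(z)\hat\pi_n(z)\le2\varepsilon$.

- *Symbols with $v(z)>\varepsilon n$.* Let $2^{i-1}<n\le2^i$. These symbols have values $2^j$ with $j\ge i-m$. For large $n$, all such $j$ have $m_j\ge m+1$, so $w_j\le4^{-m-1}\eta_n$. One of these symbols appears with probability at most
$$2^i\sum_{j\ge i-m}w_j2^{-j}\le2^{m+1}4^{-m-1}\eta_n\le\eta_n/2 .$$

Since $\eta_n\ge1/n$, we conclude that $\mathbb P_P(\Delta_n>3\varepsilon)\le\eta_n$ for all large $n$. So the finite numbers $r_n=\min\{r\ge0:\mathbb P_P(\Delta_n>r)\le\eta_n\}$ tend to zero.

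**The stopping time.** Let $z=Z_1$ and $1\le n\le v(z)/3$. By (12) and (13), the derivative of $\widehat P_nf_t-\psi_0(f_t)$ with respect to $t_z$ is at least
$$\frac{v(z)}n-2\log2-\pi(z)v(z)e^{v(z)}\ge3-2\log2-1>0.$$
Every maximizer therefore has $|t|=1$, whatever the other observations are. Such a function ignores $u$, and $Z$ has the same law under $P$ and $Q$. So conditionally on $X_1$, the process $W_n$ is a $P$-martingale for $1\le n\le\lfloor v(Z_1)/3\rfloor+1$.

Let $E$ be the event that $U_1=0$ and that $Z_1$ lies outside the finite support of the vector $t$ defining $f_1$. On $E$ we have $W_1\le1$, since $f^*$ takes its smaller value at $u=0$. Ville's inequality gives $\mathbb P_P(\tau_\alpha>v(Z_1)/3\mid X_1)\ge1-\alpha$ on $E$. Therefore
$$\mathbb E_P[\tau_\alpha]\ge\frac{1-\alpha}3\,\mathbb E_P[v(Z_1)\mathbf 1_E]=\infty .\qquad∎$$

## Appendix F. Auxiliary Lemmas

The first lemma is in the spirit of the structure theorems for classes that fail the uniform law of large numbers (Talagrand, 1987; Vapnik, 1998, Chapter 3). Applying de Finetti's theorem to limits of symmetric measures is a device from mean-field theory (Messer and Spohn, 1982).

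**Lemma 1.** *Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$. Let $\ell_n\ge0$ be symmetric measurable functions on $\mathcal X^n$ with $\ell_{n+k}(x,y)\le\ell_n(x)\ell_k(y)$ almost everywhere. Put $z_n=\int\ell_n\,d\nu^{\otimes n}$, and suppose that $z_1<\infty$. Then there is a measurable $g\ge0$ with*
$$\int g\,d\nu=\lim_nz_n^{1/n}\qquad\text{and}\qquad g^{\otimes n}\le\ell_n\ \text{ almost everywhere, for every }n.$$

*Proof.* By submultiplicativity, the limit exists and equals $z=\inf_nz_n^{1/n}$. If $z=0$, take $g=0$. Otherwise replace $\ell_n$ by $z^{-n}\ell_n$, so that $z=1$ and $z_n\ge1$. With $z_0=1$, the series $Z(t)=\sum_{n\ge0}z_nt^n$ is finite for $0<t<1$ and tends to infinity as $t\uparrow1$.

For $x\in\mathcal X^k$, define
$$m_{t,k}(x)=\frac1{Z(t)}\sum_{n\ge k}t^n\int\ell_n(x,y)\,\nu^{\otimes(n-k)}(dy).$$
This function is symmetric, and submultiplicativity gives $m_{t,k}\le t^k\ell_k\le\ell_k$. As $t\uparrow1$, its integral tends to one, and
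$$m_{t,k}-\int m_{t,k+1}(\cdot,y)\,\nu(dy)=\frac{t^k\ell_k}{Z(t)}\longrightarrow0\quad\text{in }L^1 .$$

The functions between $0$ and $\ell_k$ form a weakly sequentially compact subset of $L^1$. Along a diagonal sequence $t\uparrow1$, each $m_{t,k}$ therefore converges weakly to some $m_k\le\ell_k$. The limits are symmetric, consistent probability densities. Let $\pi$ be the mixing measure from Fact 3.

For measurable $B\subset\mathcal X^k$ and every $j\ge1$,
$$\int R^{\otimes k}(B)^j\,\pi(dR)=\int_{B^j}m_{jk}\le\int_{B^j}\ell_{jk}\le\Big(\int_B\ell_k\Big)^j .$$
Take $j$th roots and let $j\to\infty$. This shows that $R^{\otimes k}(B)\le\int_B\ell_k$ for $\pi$-almost every $R$.

Choose one $R$ for which this holds for all $k$ and all $B$ in a countable algebra generating the $\sigma$-algebra of $\mathcal X^k$. By the monotone class theorem, it then holds for all measurable $B$. The case $k=1$ gives $R\ll\nu$, and $g=dR/d\nu$ has the required properties. ∎

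The second lemma is the upper half of the elementary renewal theorem.

**Lemma 2.** *Let $Y_i$ be i.i.d. in $(-\infty,\infty]$, with $\mathbb E[Y_1^-]<\infty$ and $\mathbb E[Y_1]>0$. Let $T_b=\inf\{m\ge1:Y_1+\dots+Y_m\ge b\}$. Then $\limsup_{b\to\infty}\mathbb E[T_b]/b\le1/\mathbb E[Y_1]$.*

*Proof.* Choose $K$ with $\mathbb E[Y_1\wedge K]>0$, and let $T'\ge T_b$ be the passage time of the truncated variables $Y_i\wedge K$. For $b>0$, Wald's identity gives $\mathbb E[Y_1\wedge K]\,\mathbb E[T'\wedge N]\le b+K$. Let $N\to\infty$, divide by $b$, and let $b\to\infty$ and then $K\to\infty$. ∎
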